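# Fairness and Quality of Service in the Exponential Countdown Model of IEEE 802.11: A Simpler Proof

Claude

*Autonomous unpublished manuscript*

*Abstract*— Bredel and Fidler analyze the Distributed Coordination Function (DCF) of IEEE 802.11 in a collision-free model with i.i.d. exponential countdown values. They show that the number of packets sent by greedy contenders while a tagged station sends $l$ packets is negative binomial, and they deduce a stochastic service curve. We obtain both theorems from one observation: the countdowns of each greedy station fill the same idle time, so the density of an access history does not depend on who transmits. The negative binomial law follows by counting. For equal-sized packets and arrivals that are independent of the countdowns, the service curve follows by comparing this density at two sets of rates. We evaluate no integral and use no Poisson or Gamma law, moment generating function, or martingale. The service curve is proved with one sign corrected and with per-packet allowances no smaller than their means, as the original derivation also requires. Counterexamples show that neither amendment can be omitted.

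## I. INTRODUCTION

Under the DCF, random countdowns decide which station uses the wireless medium next. A station may lose several contests in a row, and its packets are delayed accordingly. Bredel and Fidler [1] quantify this effect for exponential countdown values. Their central result is the exact distribution of the number of inter-transmissions [1, Th. 2]. From it they derive a latency-rate service curve [1, Th. 3].

The derivation in [1] has several stages. The contest is restarted after every channel access to obtain Bernoulli trials and hence a negative binomial law. The total countdown time is identified as a Gamma variable. The moment generating functions of these two laws are inserted into Chernoff bounds, which are then optimized. A busy period argument completes the proof.

We replace the stages before the busy period argument by one formula, whose proof uses only the density and the tail of an exponential variable. The symmetry of the formula gives the fairness law, and two substitutions into it give the two terms of the violation probability. The service curve then no longer depends on the fairness law.

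The fairness law is proved exactly as stated in [1]. The service curve, for greedy contenders, equal packet sizes, and arrivals independent of the countdowns, is false as printed in [1]. One exponent has a wrong sign, and the statement omits two parameter conditions that its proof needs. We prove the corrected statement for all parameters covered by the original argument.

Sect. II gives the model and reviews earlier proofs. Sect. III derives the formula and the fairness law, and Sect. IV derives the service curve. Sect. V concludes. The appendix contains the counterexamples to the printed statement.

## II. BACKGROUND AND RELATED WORK

### A. The Exponential Countdown Model

We use the model of [1]. There are $M\ge2$ stations, station $M$ is tagged, and $p=1/M$. Before sending its $j$-th packet, station $i$ counts down a value $b_i(j)$. These values are independent and exponential with mean $\mu=1/\lambda$. A countdown runs only while the medium is idle, and the station accesses the medium when it expires. Collisions have probability zero.

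A station is *greedy* if it always has a packet to send. We measure access times in *idle time*, that is, on a clock that stops during transmissions. A greedy station $i$ then accesses the medium at the partial sums
$$b_i(1),\quad b_i(1)+b_i(2),\quad\dots$$

Suppose that all stations are greedy and fix $l\ge1$. The $l$-th access of the tagged station occurs at idle time
$$S=b_M(1)+\dots+b_M(l).$$
The number $K$ of *inter-transmissions* is the number of accesses by the other stations in $[0,S]$. Its distribution is the quantity $\mathsf P[K=k|l]$ of [1, Eq. (3)].

### B. Related Work

Inter-transmissions are introduced as a measure of fairness in [2], with a closed form for two stations, uniform countdowns, and $l=1$.

For exponential countdowns there are two standard routes to the law of $K$. The first is the repeated race used in [1], which amounts to the merging of Poisson processes [3]. It is short, but it needs the fact that, after each random access time, the remaining countdowns are exponential and independent of each other and of all earlier winners. The second route integrates a Poisson law against a Gamma density and goes back to Greenwood and Yule [4]. The appendix of [1] evaluates a related triple integral for $M=2$. Our proof needs neither the restart nor the integral. Compared with the race argument, the saving is in prerequisites rather than length.

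For the service curve we know of no proof other than that in [1]. Martingale methods in the tradition of Kingman [5] give delay bounds for random access protocols [6] and for max-plus servers with i.i.d. service times [7]. These bounds are often tighter. They use moment generating functions and a maximal inequality, and they yield a different expression for the violation probability.

The tools used below are classical. Lemma 1 is the likelihood of a marked Poisson process [8, Ch. 7], which we read off directly from the countdown values. Bounding a tail by a ratio of densities is the change-of-measure form of Chernoff's bound. Chen develops it systematically in [9], see also [10, Sect. 3.4]. The busy period argument and the union bound are those of [1]. Our contribution is to derive all the distributional results needed for the two theorems from a single density.

## III. FAIRNESS ANALYSIS BY COUNTING

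A *history* of length $n$ lists the stations $i_1,\dots,i_n$ that make the first $n$ accesses and the idle times $t_1<\dots<t_n$ at which they do so. We allow unequal rates in the following lemma for use in Sect. IV.

**Lemma 1 (Density of a history)** *Let all stations be greedy, with independent exponential countdowns of rate $\lambda_i>0$ at station $i$. The history of length $n$ has density*
$$\lambda_{i_1}\cdots\lambda_{i_n}\,e^{-(\lambda_1+\dots+\lambda_M)t_n}\tag{1}$$
*with respect to counting measure for the stations and Lebesgue measure for the times.*

*Proof:* The accesses of station $i$ cut $[0,t_n]$ into pieces. The history occurs exactly when, at every station, the pieces before the last are its successive countdown values and its next countdown exceeds the last piece, which may have length zero. A completed countdown of length $z$ contributes the density $\lambda_ie^{-\lambda_iz}$. A last piece of length $z$ contributes the probability $e^{-\lambda_iz}$. The pieces of each station add up to $t_n$, so the product of all contributions is (1). Each completed countdown is its own access time minus an earlier access time or zero, so the change of variables is triangular with determinant one. ∎

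**Theorem 1 (Exact fairness law [1, Th. 2])** *Let all $M\ge2$ stations be greedy, with i.i.d. exponential countdowns. For all integers $l\ge1$ and $k\ge0$,*
$$\mathsf P[K=k|l]=\binom{k+l-1}{k}p^l(1-p)^k .$$

*Proof:* With equal rates, (1) equals $\lambda^ne^{-M\lambda t_n}$, whatever the stations $i_1,\dots,i_n$ are. Hence all $M^n$ access orders are equally likely. Take $n=k+l$. We have $K=k$ exactly when the last access is the tagged station's and $k$ of the earlier ones are not. This holds for $\binom{k+l-1}{k}(M-1)^k$ of the $M^{k+l}$ orders. ∎

## IV. TAIL BOUNDS AND THE SERVICE CURVE

### A. Tail Bounds from a Change of Rates

To bound the probability of a deviation, we compare (1) with the same formula at rates for which that deviation is typical. Define
$$g_1(x)=\frac{x}{\mu}\,e^{1-x/\mu},\qquad g_2(y)=\frac{p(1-p)^y(1+y)^{1+y}}{y^y}.$$

**Lemma 2 (Tail bounds)** *Let all stations be greedy, with i.i.d. exponential countdowns of mean $\mu$. For real $x\ge\mu$ and $y\ge M-1$,*
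$$\mathsf P[S\ge xl]\le g_1(x)^l,\qquad \mathsf P[K\ge yl]\le g_2(y)^l .$$

*Proof:* Record the history up to the $l$-th access of the tagged station. It has length $l+K$ and ends at $S$. Consider a second system in which the tagged station has rate $u\lambda$ and every other station has rate $v\lambda$. By (1), applied to each possible length, the original density of the record is
$$u^{-l}\,v^{-K}\,e^{-(M-u-(M-1)v)\lambda S}\tag{2}$$
times its density in the second system. An event on which (2) is at most $c$ therefore has probability at most $c$, since its probability in the second system is at most one.

For the first bound take $u=\mu/x\le1$ and $v=1$. On the event $S\ge xl$, the factor (2) is
$$(x/\mu)^l\,e^{-(1/\mu-1/x)S}\le g_1(x)^l .$$

For the second bound take
$$u=\frac{1}{p(1+y)},\qquad v=\frac{y}{(1-p)(1+y)}\ge1 .$$
Then $u+(M-1)v=M$. On the event $K\ge yl$, the factor (2) is $u^{-l}v^{-K}\le(uv^y)^{-l}=g_2(y)^l$. ∎

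### B. The Stochastic Service Curve

Now let packets reach the tagged station at times $0\le a(1)\le a(2)\le\dots$ and depart in order at times $d(1),d(2),\dots$, with $d(0)=0$. These are real times, not idle times. The countdown of packet $j$ runs whenever the medium is idle from $\max\{a(j),d(j-1)\}$ onward. All packets have length $L$, so every transmission takes
$$h=L/C+\Delta,$$
where $C$ is the channel capacity and $\Delta$ is the constant protocol overhead.

**Definition 1 (Stochastic max-plus service curve [1])** A function $s$ is a service curve with violation probability $\varepsilon$ if, for every $n\ge1$,
$$\mathsf P\Big[d(n)>\max_{1\le l\le n}\{a(n-l+1)+s(l)\}\Big]\le\varepsilon .$$

**Theorem 2 (DCF service curve [1, Th. 3], corrected)** *Let the countdowns be i.i.d. exponential with mean $\mu$, let stations $1,\dots,M-1$ be greedy, and let every transmission take time $h$. Let the tagged arrivals be independent of the countdowns. Choose $\tau,\varsigma\ge0$, $\vartheta\ge\mu$, and $\rho\ge M-1$. Then $s(n)=T+n/R$ with*
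$$T=\tau+(1+\varsigma)h,\qquad \frac1R=\vartheta+(1+\rho)h$$
*is a service curve with violation probability $\varepsilon=\sum_{l=1}^\infty(\varepsilon_1(l)+\varepsilon_2(l))$, where*
$$\varepsilon_1(l)=g_1(\vartheta+\tau/l)^l,\qquad \varepsilon_2(l)=g_2(\rho+\varsigma/l)^l .$$
*The series converges if $\vartheta>\mu$ and $\rho>M-1$.*

Here $T$, $R$, and $\varepsilon_2$ are exactly as in [1], and $\varepsilon_1$ is [1, Eq. (7)] with the sign corrected.

*Proof:* By conditioning we may treat the arrivals as fixed. Let $K(j)$ be the number of accesses by other stations during the countdown $b_M(j)$. At time $\max\{a(j),d(j-1)\}$, the past reveals about each contender's current countdown only that it exceeds the part already elapsed. Given the past, the remaining parts and all unused countdowns, including $b_M(j)$, are therefore independent exponentials of mean $\mu$. Hence the pairs $(b_M(j),K(j))$ are i.i.d., with the same law as for a greedy tagged station. Fix $n$. For each fixed $l\le n$, the sum $(S_l,K_l)$ of these pairs over $j=n-l+1,\dots,n$ has the law of $(S,K)$.

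Let $m\le n$ be the last index with $a(m)\ge d(m-1)$, and put $l=n-m+1$. The tagged station is backlogged from $a(m)$ to $d(n)$. This interval consists of the rest of at most one transmission under way at $a(m)$, idle time $S_l$, and $l+K_l$ complete transmissions. Thus
$$d(n)\le a(n-l+1)+S_l+(1+l+K_l)h .$$
If $S_l\le\tau+\vartheta l$ and $K_l\le\varsigma+\rho l$, the right side is at most $a(n-l+1)+s(l)$. A violation therefore requires one of these two inequalities to fail for some $l\le n$. By the union bound and Lemma 2, its probability is at most
$$\sum_{l=1}^n\Big(\mathsf P[S_l>\tau+\vartheta l]+\mathsf P[K_l>\varsigma+\rho l]\Big)\le\sum_{l=1}^n\big(\varepsilon_1(l)+\varepsilon_2(l)\big)\le\varepsilon .$$

For convergence, note that $g_1(\mu)=g_2(M-1)=1$. The logarithmic derivatives $1/x-1/\mu$ and $\ln((1-p)(1+y)/y)$ are negative beyond these points. If $\vartheta>\mu$ and $\rho>M-1$, then $\varepsilon_1(l)\le g_1(\vartheta)^l$ and $\varepsilon_2(l)\le g_2(\rho)^l$ decay geometrically. ∎

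## V. CONCLUSIONS

For greedy stations with exponential countdowns, the density of a history depends only on the elapsed idle time and on how often each station has transmitted. With equal rates all access orders are equally likely, which reduces the fairness law of Bredel and Fidler to counting. Changing the rates in the same formula gives both tail bounds behind their service curve in its corrected form. Memorylessness is invoked only once, to allow for a tagged station whose queue can empty.

## APPENDIX

### A. The Two Amendments to the Service Curve

Eq. (7) of [1] has $e^{-1-x/\mu}$ where $g_1(x)$ has $e^{1-x/\mu}$. This is a sign slip: inserting the optimizer given in [1] into the Chernoff bound given there produces our $\varepsilon_1$.

Also, [1, Th. 3] lists only the conditions $\tau,\vartheta,\varsigma,\rho\ge0$. Its two Chernoff bounds require $\tau+\vartheta l>\mu l$ and $\varsigma+\rho l>(M-1)l$ for every $l$. These inequalities imply $\vartheta\ge\mu$ and $\rho\ge M-1$, so Th. 2 covers every case of the original argument.

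The following examples show that the statement fails without the amendments. In each of them $\tau=\varsigma=0$ and all tagged packets arrive at time zero.

*The sign.* Take $\vartheta=2\mu$. Since $g_2(\rho)\to0$ as $\rho\to\infty$, we can fix $\rho$ with $\sum_l\varepsilon_2(l)<0.01$. The printed formula gives
$$\varepsilon<\frac{2e^{-3}}{1-2e^{-3}}+0.01<0.121 .$$
Since $d(1)\ge b_M(1)$, the first packet violates the curve with probability at least $e^{-s(1)/\mu}=e^{-2-(2+\rho)h/\mu}$. As $h/\mu\to0$, this tends to $e^{-2}>0.135$.

*The condition on $\vartheta$.* Keep this $\rho$ and take $\vartheta=0$. With either sign, $\varepsilon_1=0$ and $\varepsilon<0.01$. The first packet violates the curve with probability at least $e^{-(2+\rho)h/\mu}$, which tends to one as $h/\mu\to0$.

*The condition on $\rho$.* Take $M=3$, $\rho=0$, and $\vartheta=h=10\mu$. Reading $0^0=1$, we have $\sum_l\varepsilon_2(l)=\sum_l3^{-l}=1/2$, so $\varepsilon<0.51$ with either sign. By Th. 1 each $K(j)$ has mean $2$. The law of large numbers gives $d(n)/n\to\mu+3h=31\mu$, whereas $s(n)/n\to20\mu$. The violation probability therefore tends to one as $n\to\infty$.
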